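# Limits of Step-Size Design in Gradient-Based Adaptive Prediction and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the regret of stochastic gradient predictors and controllers can be reduced by redesigning the scalar step-size. We treat linear systems with Gaussian noise and let the step-size depend on the whole past. For prediction with bounded feedback regressors in dimension at least two, the best almost sure rate is exactly $o(\sqrt n)$. For certainty equivalence tracking of a plant with $p$ output lags and one input term, the answer depends on $p$. If the initial estimate has larger norm than the true parameter, a small set point chosen according to the horizon $n$ forces, with high probability, regret of order $n^{1/2}$ for $p\ge4$ and $n^{1/3}$ for $p=3$. This holds even for step-sizes that use the true parameter. For plants in a small fixed neighbourhood of the initial estimate and references bounded by one, data-driven step-sizes attain these orders with high probability, and attain $O(\log^2n)$ for $p\le2$.

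## 1. Introduction

A stochastic gradient (SG) algorithm moves its estimate along the current regressor, so its main design choice is a scalar step-size. With the classical choice $1/r_k$, where $r_k$ is the accumulated regressor energy, the SG tracker has regret $o(n)$ (Goodwin et al., 1981). Recently, Liu et al. (2026) proposed a faster gain for a class of nonlinear systems. For linear models it reads

$$\mu_k=\frac{\mu}{r_k^{\beta_1}\log^{\beta_2}r_k+\|\phi_k\|^2},\qquad r_k=\beta_3+\sum_{t=1}^k\|\phi_t\|^2.\tag{1}$$

Their best prediction and tracking bounds are $o(\sqrt n\log^{\beta_2}n)$ with $\beta_2>1/2$, and need no excitation. Least squares (LS), which uses a matrix gain, has logarithmic regret (Guo, 1995). For coprime minimum-phase plants, this remains true with unknown input gain and any bounded reference (Z. Liu, 2026). One may therefore ask whether a still better step-size can close the gap.

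Earlier work points to a geometric obstruction. Becker et al. (1985) observed that under zero reference every SG update is orthogonal to the estimate, whose norm therefore cannot decrease. Kumar and Praly (1987) obtained consistency from sufficiently rich references. Existing lower bounds address other questions. Streeter and McMahan (2010) separated non-increasing global step-sizes from coordinatewise ones in online convex optimization, with a dimension that grows with the horizon. Li (2026) gave sharp closed-loop examples for a nonlinear LS regulator. We know of no earlier regret lower bound that covers all step-size rules on a fixed linear plant.

The contributions of this paper, all for linear Gaussian systems, are as follows.

- For prediction with bounded adapted regressors in dimension at least two, we show that the logarithmic factor in the bound of Liu et al. (2026) can be removed, and that no step-size rule can improve the rate further.
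- For tracking with $p\ge3$ output lags and one input term, we prove a finite-horizon lower bound of order $n^{1-2/\min\{p,4\}}$. It holds for every step-size rule, every symmetric loss, and every such plant whose parameter has smaller norm than the initial estimate.
- For plants near the initial estimate, we construct step-sizes that match this bound, and that give regret $O(\log^2n)$ when $p\le2$. In the local minimax sense, the exponent $1/2$ is therefore optimal exactly when $p\ge4$.

Section 2 specifies the models and algorithms. Section 3 contains the theorems and their proofs. Section 4 compares the results with the gain (1), and Section 5 concludes.

## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or induced norm, $v^\tau$ for the transpose, and $\|v\|_\Gamma^2=v^\tau\Gamma v$. The column vector $[v;t]$ is $v$ with the entry $t$ appended. The variable $Z$ is standard normal. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $C,c$ may change from line to line.

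### 2.2 Model and Assumptions

Consider the model

$$y_{k+1}=\phi_k^\tau\theta^*+w_{k+1},\qquad \theta^*\in\mathbb R^d,\quad k\ge0.\tag{2}$$

**Assumption 1.** The sequences $\phi_k$ and $w_k$ are adapted to a filtration $\{\mathcal F_k\}$, and $w_{k+1}\sim N(0,1)$ is independent of $\mathcal F_k$.

Starting from a deterministic $\theta_0$, the estimates follow

$$\theta_{k+1}=\theta_k+h_k(z_{k+1})\phi_k,\qquad z_{k+1}=y_{k+1}-\phi_k^\tau\theta_k.\tag{3}$$

**Assumption 2.** The random function $h_k:\mathbb R\to\mathbb R$ is odd and $\mathcal F_k\otimes\mathcal B(\mathbb R)$-measurable.

We call $\{h_k\}$ a *rule*. A *step-size* $\mu_k$ means the rule $h_k(z)=\mu_kz$ with $\mathcal F_k$-measurable $\mu_k$.

**Remark 1.** Assumption 2 covers (1), gradient steps for any symmetric loss, clipping, and gains that depend on $|z_{k+1}|$. A rule may be randomized, may use negative gains, and may depend on $\theta^*$, the horizon and the future reference. Matrix gains, momentum, projection and iterate averaging are not covered.

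Define the errors and the regret by

$$\tilde\theta_k=\theta_k-\theta^*,\qquad e_k=-\phi_k^\tau\tilde\theta_k,\qquad R_n=\sum_{k<n}e_k^2.$$

Thus $z_{k+1}=e_k+w_{k+1}$. For a step-size $\mu_k$, expanding the square gives

$$\mathbb E[\|\tilde\theta_{k+1}\|^2\mid\mathcal F_k]=\|\tilde\theta_k\|^2-\mu_k(2-\mu_k\|\phi_k\|^2)e_k^2+\mu_k^2\|\phi_k\|^2.\tag{4}$$

The control results use one more assumption.

**Assumption 3.** The regressor is $\phi_k=[\psi_k;u_k]$, where $\psi_k=[y_k,\dots,y_{k-p+1}]^\tau$, $p\ge1$, and $\psi_0$ is deterministic. The parameter is $\theta^*=[a;b]$ with $b\ne0$. The estimates $\theta_k=[\hat a_k;\hat b_k]$ satisfy $\hat b_k\neq0$ a.s. For a deterministic reference with $|y_k^*|\le1$, the input $u_k$ solves

$$\phi_k^\tau\theta_k=y_{k+1}^*.\tag{5}$$

Under (5), $e_k=\mathbb E[y_{k+1}\mid\mathcal F_k]-y^*_{k+1}$ is the control error. For a step-size, $\hat b_0\ne0$ already implies $\hat b_k\ne0$ a.s., because the noise has a density. These plants satisfy Assumptions 1–4 of Liu et al. (2026), so our lower bounds apply to their model class.

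We use three known facts. Put

$$\Gamma_k=I+\sum_{t<k}\phi_t\phi_t^\tau,\qquad \bar\theta_k=\theta_0+\Gamma_k^{-1}\sum_{t<k}\phi_t(y_{t+1}-\phi_t^\tau\theta_0).$$

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 2.) With probability at least $1-\delta$, for all $k$,

$$\|\bar\theta_k-\theta^*\|_{\Gamma_k}\le\|\theta_0-\theta^*\|+\sqrt{\log\det\Gamma_k+2\log(1/\delta)}.$$

**(F2)** (From Lemma 11 of the same paper.) If $v_k\in\mathbb R^d$ and $\|v_k\|^2\le H$ with $H\ge1$, then

$$\sum_{k<n}v_k^\tau\Big(I+\sum_{t<k}v_tv_t^\tau\Big)^{-1}v_k\le2Hd\log(1+nH).$$

**(F3)** (Robbins and Siegmund, 1971.) Suppose that nonnegative adapted sequences satisfy $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-A_k+B_k$ and $\sum B_k<\infty$ a.s. Then $\sum A_k<\infty$ a.s.

We also use Ville's inequality: a nonnegative supermartingale satisfies $P(\sup_kM_k\ge t)\le\mathbb EM_0/t$.

## 3. Main Results

Both lower bounds rest on one observation. A noisy step that is almost tangent to a sphere tends to move the estimate outward, whatever its length.

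Fix a centre $\theta^\circ\ne\theta_0$ and put $N_k=\|\theta_k-\theta^\circ\|$. Let $\alpha_k$ be the cosine of the angle between $\phi_k$ and $\theta_k-\theta^\circ$, with $\alpha_k=0$ if $\phi_k=0$. Measure the relative step by

$$v_k=\frac{h_k(z_{k+1})\|\phi_k\|}{N_k},\qquad\sigma_k=\frac{v_k^2}{1+v_k^2}.$$

**Lemma 1.** Let Assumptions 1–2 hold and $\lambda\ge1$. Let $T$ be the first $k$ with $\alpha_k^2>1/(24\lambda)$. Then $N_k>0$ for $k\le T$, and

$$M_m=\Big(\frac{N_0}{N_m}\Big)^{2\lambda}\exp\Big\{\lambda\sum_{k<m}\Big(\frac{\sigma_k}2-16\alpha_k^2e_k^2\Big)\Big\},$$

stopped at $T$, is a supermartingale.

**Proof.** Work on $\{k<T\}$ and drop the time index. We have

$$N_{k+1}^2/N_k^2=(1+v^2)(1+Y),\qquad Y=\frac{2\alpha v}{1+v^2}.$$

Here $|Y|\le|\alpha|<1/2$, so $N_{k+1}>0$. Also $Y^2\le4\alpha^2\sigma$. The inequalities $\log(1+v^2)\ge\sigma$ and $\log(1+Y)\ge Y-Y^2$ give

$$(N_k/N_{k+1})^{2\lambda}\le\exp\{\lambda(-\sigma-Y+Y^2)\}.$$

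Condition on $\mathcal F_k$ and $|z_{k+1}|$. Since $h_k$ is odd, this fixes $\sigma$ and $|Y|$. The sign of $z_{k+1}$ has conditional mean of modulus $B=\tanh|e_kz_{k+1}|$. By Hoeffding's lemma, the conditional mean of $\exp(-\lambda Y)$ is at most $\exp(\lambda|Y|B+\lambda^2Y^2/2)$. Moreover,

$$|Y|B\le\sigma/4+4\alpha^2B^2,\qquad(1+\lambda/2)Y^2\le6\lambda\alpha^2\sigma\le\sigma/4.$$

Consequently,

$$\mathbb E\big[(N_k/N_{k+1})^{2\lambda}\exp(\lambda\sigma/2)\,\big|\,\mathcal F_k,|z_{k+1}|\big]\le\exp(4\lambda\alpha^2B^2)\le1+8\lambda\alpha^2B^2.$$

Finally, $\mathbb E[B^2\mid\mathcal F_k]\le\min\{1,e_k^2(1+e_k^2)\}\le2e_k^2$. Averaging over $|z_{k+1}|$ proves the lemma. ∎

The use of powers of the radius to weigh radial against transverse motion goes back to Lamperti (1960); see also Georgiou et al. (2016). Lemma 1 adapts this idea to biased steps of unrestricted size.

### 3.1 Adaptive Prediction

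**Theorem 1.** Let Assumptions 1–2 hold.

(i) Suppose that $d\ge2$ and $\theta_0\ne\theta^*$. For any positive sequence $g_n=o(\sqrt n)$, there is a feedback law $\phi_k=\Phi_k(\theta_k)$, depending on $\theta^*$ and with $\|\phi_k\|=1$, under which every rule satisfies

$$\limsup_{n\to\infty}R_n/g_n=\infty\quad\text{a.s.}$$

(ii) The data-driven step-size

$$\mu_k=\min\{\hat e_k^2/4,\ (k+1)^{-1/2}\},\qquad\hat e_k=\phi_k^\tau(\bar\theta_k-\theta_k),$$

gives $R_n=o(\sqrt n)$ a.s. for all $\theta^*$, all $\theta_0$, and all adapted regressors with $\|\phi_k\|\le1$.

**Proof.** (i) Choose integers $n_j$, $j\ge3$, with $n_{j+1}\ge2n_j$ and $g_{2n_j}\le8^{-j}\sqrt{n_j}$. Put $\epsilon_k=2^{-j}n_j^{-1/4}$ for $n_j\le k<2n_j$, and $\epsilon_k=0$ otherwise. Then $\epsilon_k\le1/8$ and $\sum\epsilon_k^4<\infty$.

Take $\theta^\circ=\theta^*$. Since $d\ge2$, we can choose a unit vector $\phi_k$, as a Borel function of $\theta_k$, with $\alpha_k=\epsilon_k/\max\{1,N_k\}$. This gives $|e_k|=\epsilon_k\min\{1,N_k\}$.

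Lemma 1 applies with $\lambda=1$ and $T=\infty$, and

$$M_m\ge(N_0/N_m)^2\exp\Big(-16\sum_k\epsilon_k^4\Big).$$

A nonnegative supermartingale is a.s. bounded, so $\inf_mN_m>0$ a.s. The claim follows because $\sum_{k<2n_j}\epsilon_k^2\ge2^jg_{2n_j}$.

(ii) By (F1) and (F2), $\sum_{k<n}(\hat e_k-e_k)^2=O(\log^2n)$ a.s. Summation by parts then gives $\sum_k\mu_k(\hat e_k-e_k)^2<\infty$ a.s. By (4), the conditional increment of $\|\tilde\theta_k\|^2$ is at most

$$-\mu_ke_k^2+\mu_k^2\le-\tfrac14\mu_k\hat e_k^2+\mu_k(\hat e_k-e_k)^2.$$

Hence (F3) yields

$$\sum_k\min\{\hat e_k^4/4,\ \hat e_k^2/\sqrt{k+1}\}<\infty\quad\text{a.s.}$$

Split the indices according to which term is smaller. On the first set, the Cauchy–Schwarz inequality applied to the tail of the series gives $\sum_{k<n}\hat e_k^2=o(\sqrt n)$. On the second set, Kronecker's lemma gives the same bound. Therefore $R_n=o(\sqrt n)$ a.s. ∎

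**Remark 2.** The step-size in (ii) is an estimated version of the step of Polyak (1969). The obstruction in (i) is not statistical, since the LS predictor has regret $O(\log^2n)$ on the same data.

### 3.2 Adaptive Control

In closed loop we cannot choose the regressors. It is enough to choose the step reference

$$y_k^*=0\quad(k\le p),\qquad y_k^*=\epsilon\quad(k>p).\tag{6}$$

We separate the direction of the estimate from its scale. Define

$$L=\begin{bmatrix}I_p\\-a^\tau/b\end{bmatrix},\qquad f=[0;1/b],\qquad x_k=L^\tau\theta_k,\qquad\kappa_k=\hat b_k/b,$$

and put $W_k=[w_k,\dots,w_{k-p+1}]^\tau$ for $k\ge p$. From (2) and (5), we have $y_{k+1}=y^*_{k+1}+e_k+w_{k+1}$ and

$$\theta_k=[x_k;0]+\kappa_k\theta^*,\qquad\phi_k=L\psi_k+(y_{k+1}^*+e_k)f,\tag{7}$$

$$\kappa_ke_k=(1-\kappa_k)y_{k+1}^*-x_k^\tau\psi_k=-\tilde\theta_k^\tau(L\psi_k+y^*_{k+1}f).\tag{8}$$

The next lemma shows that no rule can hide a wrong estimate by moving it rapidly.

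**Lemma 2.** Let Assumptions 1–3 hold with $p\ge2$, and let $\Delta>0$. There are $\zeta,c>0$ and $n_0$, depending only on $\theta^*$ and $\Delta$, with the following property. Under (6) with $0<\epsilon\le\zeta$, every rule satisfies

$$P\Big(\min_{k\le n}\|\tilde\theta_k\|\ge\Delta,\ R_n<cn\epsilon^2\Big)\le\exp(-cn),\qquad n\ge n_0.$$

**Proof.** For $s\ge p$, define

$$Q_s=\Big\{\max_{s\le t\le s+2p}|e_t|\le\zeta\epsilon,\ \|\tilde\theta_{s+p}\|\ge\Delta\Big\}.$$

It suffices to find $\zeta\in(0,1)$ such that, for all rules, all $s\ge p$ and all $\epsilon\le\zeta$,

$$P(Q_s\mid\mathcal F_s)\le1-\zeta\quad\text{a.s.}\tag{9}$$

Indeed, $[p,n-1]$ contains $J=\lfloor(n-p)/(2p+1)\rfloor$ disjoint windows. By Azuma's inequality, $Q_s$ fails in at least $\zeta J/2$ of them, except with probability $\exp(-\zeta^2J/8)$. If $\min_{k\le n}\|\tilde\theta_k\|\ge\Delta$, each failure adds at least $\zeta^2\epsilon^2$ to $R_n$.

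Suppose that no such $\zeta$ exists. Condition on an event in $\mathcal F_s$ on which (9) fails, and relabel $s$ as $0$. We obtain a sequence of closed loops with $\epsilon\le\zeta\to0$ and $P(Q_0)\to1$. Orders in probability below refer to this sequence. Put $\bar e=\zeta\epsilon$. By (7),

$$\psi_k=W_k+o_P(1),\qquad\phi_k=LW_k+o_P(1),\qquad p\le k\le2p.$$

We need an elementary anti-concentration fact. Suppose that $Y=Y_0+o_P(1)$, where $Y_0$ has a fixed law that gives no mass to any hyperplane through the origin. By compactness, $\sup_{\|v\|=1}P(|v^\tau Y_0|\le t)\to0$ as $t\to0$. Hence any random vector $V$ independent of $Y_0$ satisfies

$$\|V\|\le O_P(1)\,|V^\tau Y|.\tag{10}$$

*Step 1: the updates are small.* Fix $p\le k<2p$. Let $i_1$ be the first unit vector of $\mathbb R^p$ and $S$ the downward shift matrix, so that $\psi_{k+1}=S\psi_k+(\epsilon+z_{k+1})i_1$. Define $\mathcal F_k$-measurable coefficients $A_0,A_1,B_0,B_1$ through

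$$\phi^\circ(z)=L\big(S\psi_k+(\epsilon+z)i_1\big)+\epsilon f,$$

$$\tilde\theta_k^\tau\phi^\circ(z)=A_0+A_1z,\qquad\phi_k^\tau\phi^\circ(z)=B_0+B_1z.$$

Given $\mathcal F_k$, the error $e_{k+1}$ is a function of $z=z_{k+1}$. Let $e_+$ and $e_-$ be its values at $z$ and $-z$. The conditional laws of $z$ and $-z$ are equivalent, and their total variation distance is at most $|e_k|$. Hence both $e_+$ and $e_-$ are $O_P(\bar e)$.

Write (8) at time $k+1$ for both signs. Since $h_k$ is odd,

$$\pm h_k(z)\,(B_0\pm B_1z+u_ke_\pm/b)=-(A_0\pm A_1z+\kappa_ke_\pm).\tag{11}$$

The quantities $z,u_k,B_0,B_1$ are $O_P(1)$. Eliminating $h_k(z)$ from the two equations therefore gives

$$A_0B_0-A_1B_1z^2=O_P(\bar e)\,(|A_0|+|A_1|+|\kappa_k|).\tag{12}$$

With the positive definite matrix $G=L^\tau L$, we have

$$B_1=W_k^\tau Gi_1+o_P(1),\qquad B_0=W_k^\tau GSW_k+o_P(1).$$

The linear form is nonzero. The quadratic form is also nonzero. Otherwise $G^{1/2}SG^{-1/2}$ would be both skew-symmetric and nilpotent, hence zero, which is false for $p\ge2$. Thus $B_0$, $B_1$ and $B_0+B_1z+u_ke_+/b$ have limit laws with no atom at zero, and their reciprocals are $O_P(1)$.

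Apply (10) to (12) with $Y=[1;z^2]$. Since $\bar e\to0$, we get $|A_0|+|A_1|=O_P(\bar e)|\kappa_k|$. Then (11) gives $h_k(z)=O_P(\bar e)|\kappa_k|$. Induction on $k$ now yields

$$\|\theta_{2p}-\theta_p\|=O_P(\bar e)|\kappa_p|.$$

*Step 2: the estimate is nearly correct.* By Step 1 and (8) at time $2p$,

$$(1-\kappa_p)\epsilon-x_p^\tau\psi_{2p}=O_P(\bar e)|\kappa_p|.$$

The vector $W_{2p}$ is independent of $\mathcal F_p$. Using (10) with $Y=[\psi_{2p};1]$, we obtain

$$\|x_p\|+|1-\kappa_p|\epsilon=O_P(\zeta\epsilon)|\kappa_p|.$$

Hence $\kappa_p\to1$ and $x_p\to0$ in probability. By (7), $\theta_p\to\theta^*$ in probability, which contradicts $P(Q_0)\to1$. ∎

**Theorem 2.** Let Assumptions 1–3 hold with $p\ge3$ and $\|\theta^*\|<\|\theta_0\|$. Put $\bar p=\min\{p,4\}$. For each $\delta\in(0,1)$, there are $\eta,c>0$ and $n_0$, depending only on $\theta^*,\theta_0,\delta$, with the following property. For $n\ge n_0$ and the reference (6) with $\epsilon=\eta n^{-1/\bar p}$, every rule satisfies

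$$P\big(R_n\ge c\,n^{1-2/\bar p}\big)\ge1-\delta.$$

**Proof.** Take the centre $\theta^\circ=0$, so that $N_k=\|\theta_k\|>0$. Put $\underline N=(N_0+\|\theta^*\|)/2$, and choose $\lambda\ge1$ with $(\underline N/N_0)^\lambda\le\delta/5$. Below, $\eta\le1$, and the constants $C$ do not depend on $\eta$, $n$ or the rule. Define

$$\xi_k=\frac{x_k}{N_k},\qquad\chi_k=\frac{(\xi_k^\tau W_{k+p})^2}{1+\|W_{k+p}\|^2}.$$

Note that $\|\xi_k\|\le\|L\|$ and $\chi_k\le\|L\|^2$.

*Step 1: four likely events.* For small $\eta$, each of the following events has probability at least $1-\delta/5$:

- $E_1$: $\sup_mM_{m\wedge T}<(N_0/\underline N)^\lambda$.
- $E_2$: $\|\psi_k\|^2\ge24\lambda\epsilon^2/\underline N^2$ for all $p\le k<n$.
- $E_3$: $\sum_{p\le k<n}\|\psi_k\|^{-2}\le Cn$.
- $E_4$: $\sum_{k<m}\|\xi_k\|^2\le C+C\sum_{k<m}\chi_k$ for all $m$.

For $E_1$, use Lemma 1 and Ville's inequality.

Each output has conditional density at most $(2\pi)^{-1/2}$. Hence $P(\|\psi_k\|\le t)\le t^p$ for $k\ge p$, and $P(E_2^c)\le Cn\epsilon^p\le C\eta^p$. Since $p\ge3$, the same bound gives $\mathbb E\|\psi_k\|^{-2}\le C$. Markov's inequality then handles $E_3$.

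For $E_4$, rotational invariance gives $\mathbb E[\chi_k\mid\mathcal F_k]=c\|\xi_k\|^2$. Since $\exp(-t)\le1-t/2$ on $[0,1]$, there is $c'>0$ with

$$\mathbb E\big[\exp\big(c'\|\xi_k\|^2-\chi_k/\|L\|^2\big)\mid\mathcal F_k\big]\le1.$$

The products of these exponentials along each residue class modulo $p$ form a supermartingale. Apply Ville's inequality to each class.

*Step 2: the norm stays large.* Suppose that all four events occur and that $R_n\le n\epsilon^2$. We show by induction that $N_m\ge\underline N$ for all $m\le n$. Assume this for all indices below $m$.

By (5) and (6), $\alpha_k=0$ for $k<p$. For $p\le k<m$, the event $E_2$ gives

$$\alpha_k^2=\frac{\epsilon^2}{N_k^2\|\phi_k\|^2}\le\frac1{24\lambda}.$$

Thus $m\le T$. For the same $k$, (7) gives $N_k\le\|x_k\|+|\kappa_k|\|\theta^*\|$ and $\kappa_k\phi_k^\tau\theta^*=\epsilon-x_k^\tau\psi_k$. Since $\|\theta^*\|\le N_k$, it follows that

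$$|\epsilon+e_k|=|\phi_k^\tau\theta^*|\le\epsilon+2\|\theta^*\|\|\xi_k\|\|\phi_k\|.$$

Therefore

$$\alpha_k^2e_k^2\le C\epsilon^4\|\psi_k\|^{-2}+C\epsilon^2\|\xi_k\|^2.\tag{13}$$

Next, let $k\ge0$ and $t=k+p<m$. We have

$$|\xi_t^\tau\psi_t|\le C(\epsilon+|e_t|),\qquad\|\psi_t-W_t\|\le\sum_{j=k}^{t-1}(\epsilon+|e_j|),\qquad\|\xi_t-\xi_k\|\le C\sum_{j=k}^{t-1}\sqrt{\sigma_j}.$$

The first bound follows from (8) and $|\kappa_t|\le N_t/|b|$. The second follows from the output equation. The third holds because the unit vector $\theta_j/N_j$ moves by at most $2\min\{1,|v_j|\}$ in one step. Together they imply

$$\chi_k\le C\Big(\epsilon^2+\sum_{j=k}^{t}e_j^2+\sum_{j=k}^{t-1}\sigma_j\Big).$$

The last $p$ values of $\chi_k$ with $k<m$ are bounded by $\|L\|^2$. Hence $E_4$ and $R_n\le n\epsilon^2$ give

$$\sum_{k<m}\|\xi_k\|^2\le C\Big(1+n\epsilon^2+\sum_{k<m}\sigma_k\Big).$$

Insert this bound and $E_3$ into (13). Since $n\epsilon^4\le\eta^4$, for small $\eta$ we get

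$$16\sum_{k<m}\alpha_k^2e_k^2\le C\eta^2\Big(1+\sum_{k<m}\sigma_k\Big)\le\log\frac{N_0}{\underline N}+\frac12\sum_{k<m}\sigma_k.$$

Now $E_1$ gives $(N_0/N_m)^{2\lambda}<(N_0/\underline N)^{2\lambda}$, which completes the induction.

*Step 3: conclusion.* With probability at least $1-4\delta/5$, either $R_n>n\epsilon^2$ or $\min_{k\le n}\|\tilde\theta_k\|\ge\underline N-\|\theta^*\|$. Apply Lemma 2 with $\Delta=\underline N-\|\theta^*\|$, taking $\eta\le\zeta$ and $n$ large. It gives $R_n\ge cn\epsilon^2=c\eta^2n^{1-2/\bar p}$ with probability at least $1-\delta$. ∎

**Remark 3.** The exponents have an informal explanation. Leaving the scale of the estimate wrong costs $n\epsilon^2$. Shrinking it by nearly tangential steps costs $\epsilon^{-2}$. A third option is to wait until all $p$ stored outputs are $O(\epsilon)$, when $\phi_k$ can point along $\theta_k$. This takes about $\epsilon^{-p}$ steps and costs $\epsilon^{2-p}$, so it is the cheaper repair exactly when $p<4$. The next theorem exploits these rare instants.

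**Theorem 3.** Consider the system of Assumptions 1 and 3, and fix $p$, $\psi_0$, $\theta_0$ and $\delta\in(0,1)$. For every sufficiently small $\varrho>0$, there are $K<\infty$ and nonnegative step-sizes, computed without knowledge of $\theta^*$, with the following property. For every $\theta^*$ with $\|\theta^*-\theta_0\|\le\varrho$, every reference bounded by one and every $n\ge2$, with probability at least $1-\delta$,

$$R_n\le K\begin{cases}\log^2n,&p=1,2,\\ n^{1/3},&p=3,\\ n^{1/2},&p\ge4.\end{cases}$$

For $p\le3$ the step-sizes are randomized and do not depend on $n$. For $p\ge4$ they depend on $n$.

**Proof.** We will choose a large $A\ge1$, then a small $\eta$, and then $\varrho$ much smaller than $\eta$. The constants in $C$, $c$ and $O(\cdot)$ depend only on $p,\theta_0,\psi_0$. Constants $K$ may also depend on $A,\eta,\varrho,\delta$.

*Step 1: signal bounds.* Whenever $\|\theta_t-\theta_0\|\le\eta$, (5) gives

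$$\|\phi_t\|\le C(1+\|\psi_t\|),\qquad|e_t|\le C\eta(1+\|\psi_t\|).$$

Suppose that $\|\theta_t-\theta_0\|\le\eta$ for all $t<k$. For $k-p\le t\le k$ we have $\|\psi_t\|\le\|\psi_{k-p}\|+\|\psi_k\|$. Sum the last $p$ output equations and absorb the term $C\eta\|\psi_k\|$. This gives

$$\|\psi_k\|\le C(1+\|W_k\|)+C\eta\|\psi_{k-p}\|,\qquad k\ge p.\tag{14}$$

For small $\eta$, iteration yields, for all such $k\ge0$,

$$\|\psi_k\|\le C\Big(1+\sum_{t=1}^k2^{-(k-t)/p}|w_t|\Big).\tag{15}$$

*Step 2: the case $p\ge4$.* Take $\mu_k=\varrho/(\sqrt n+\|\phi_k\|^2)$, a fixed-horizon version of (1). Let $T$ be the first $k$ with $\|\theta_k-\theta_0\|>\eta$, capped at $n$. By (4) and (15),

$$\mathbb E\|\tilde\theta_T\|^2+\mathbb E\sum_{k<T}\mu_ke_k^2\le C\varrho^2.$$

Hence $P(T<n)\le C\varrho^2/\eta^2\le\delta/2$. For $k<T$,

$$e_k^2\le\sqrt n\,\mu_ke_k^2/\varrho+C\|\phi_k\|^4/\sqrt n.$$

Using (15) again, we get $\mathbb ER_T\le K\sqrt n$. Markov's inequality completes this case.

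*Step 3: the step-size for $p\le3$.* Write vectors in $\mathbb R^{p+1}$ as $v=[v_a;v_b]$, with $v_b$ scalar. For a candidate parameter $\vartheta$, define

$$X_\vartheta v=v_a-v_b\vartheta_a/\vartheta_b,\qquad\Psi_\vartheta(v)=|v_b-\vartheta_b|^{1/2}+A\|X_\vartheta v\|^{1/2}.$$

Put $X=X_{\theta^*}=L^\tau$ and $\Psi=\Psi_{\theta^*}$. Then

$$X_\vartheta v=Xv-(v_b/\vartheta_b)X\vartheta.\tag{16}$$

Introduce the confidence sets

$$\mathcal C_k=\Big\{\vartheta:\|\vartheta-\theta_0\|\le\varrho,\ \|\vartheta-\bar\theta_k\|_{\Gamma_k}\le1+\sqrt{\log\det\Gamma_k+2\log(4/\delta)}\Big\}.$$

If $\vartheta$ were the true parameter, the step-size $\mu$ would produce the increment $\Xi=\mu\phi_k\big(\phi_k^\tau(\vartheta-\theta_k)+Z\big)$. Define its merit by

$$D_k(\mu,\vartheta)=\Psi_\vartheta(\theta_k)-\mathbb E_Z\big[\Psi_\vartheta(\theta_k+\Xi)+\|\Xi\|^2\big].$$

Let $\mu_k^\circ$ be the smallest maximizer over $\mu\ge0$ of $\min_{\vartheta\in\mathcal C_{k-p}}D_k(\mu,\vartheta)$, and let $D_k$ be the maximum. The objective is continuous, vanishes at zero, and tends to $-\infty$ unless $\phi_k=0$. So $\mu_k^\circ$ exists and $D_k\ge0$. If $k<p$ or $\mathcal C_{k-p}$ is empty, set $\mu_k^\circ=D_k=0$.

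Our step-size is

$$\mu_k=\iota_k\mu_k^\circ,$$

where the $\iota_k\in\{0,1\}$ are independent fair coins, independent of the noise. Let $\mathcal F_k$ be generated by the noises and coins up to time $k$. Let $\mathcal G_k$ be generated by the same variables except $\iota_k$.

Let $T_0$ be the first $k$ with $\theta^*\notin\mathcal C_k$. For $k<T_0+p$, the construction gives

$$\mathbb E\big[\Psi(\theta_{k+1})+\|\theta_{k+1}-\theta_k\|^2\mid\mathcal F_k\big]\le\Psi(\theta_k)-\iota_kD_k.$$

Therefore

$$\mathbb E\sum_{k<T_0+p}\big(\iota_kD_k+\|\theta_{k+1}-\theta_k\|^2\big)\le\Psi(\theta_0)\le CA\sqrt\varrho.\tag{17}$$

Let $T$ be the first $k$, capped at $n$, at which

$$\theta^*\notin\mathcal C_k,\quad\text{or}\quad\|\theta_k-\theta_0\|>\eta,\quad\text{or}\quad w_k^2>2\log(8n/\delta).$$

The first and third causes each have probability at most $\delta/4$, by (F1) and the Gaussian tail bound. By (7), $\Psi(\theta_k)\ge c\|\tilde\theta_k\|^{1/2}$. Ville's inequality then bounds the probability of the second cause, on $\{T_0=\infty\}$, by $CA\sqrt{\varrho/\eta}\le\delta/4$. Together with (15), this gives

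$$P(T<n)\le3\delta/4,\qquad\|\phi_k\|^2\le K\log n\quad(k<T).\tag{18}$$

*Step 4: each error produces either progress or information.* Call $s$ *regular* if $s<T$ and $\|x_s\|\|\psi_s\|\le1$. This event belongs to $\mathcal G_s$. Put $k=s+p$, $\tilde b_s=\hat b_s-b$, and

$$F_s=\{\iota_s=\dots=\iota_{k-1}=0,\ \iota_k=1\},$$

$$\omega_k=\mathbf 1\{s<T,\ F_s,\ \|\psi_k\|\le1\}\,\max_{\vartheta\in\mathcal C_s}\big(\phi_k^\tau(\vartheta-\theta^*)\big)^2.$$

Let $\nu=1$ for $p\le2$ and $\nu=n^{1/3}$ for $p=3$. We claim that, for regular $s$,

$$\|x_s\|^2+(\tilde b_sy^*_{k+1})^2\le K\Big(\frac\nu n+\mathbb E[\nu\iota_kD_k+\omega_k\mid\mathcal G_s]\Big).\tag{19}$$

Abbreviate $x=x_s$, $\tilde b=\tilde b_s$ and $y^*=y^*_{k+1}$. Both $\|x\|$ and $|\tilde b|$ are $O(\eta)$. Condition on $\mathcal G_s$ and on $F_s$, which has probability $2^{-p-1}$. Then $\theta_t=\theta_s$ for $s\le t\le k$.

By (8) and regularity, $|e_t|\le C(1+\|\psi_k\|)$ for $s\le t<k$. The conditional density of $\psi_k$ is the product of the standard normal densities at $y_{t+1}-y^*_{t+1}-e_t$. It is therefore bounded below by a positive constant on each fixed ball.

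Since $|1+t|^{1/2}=1+t/2-t^2/8+O(|t|^3)$ on $\mathbb R$, we can fix an absolute constant $\lambda_0>0$ such that

$$\gamma:=\mathbb E|1+\lambda_0Z|^{1/2}<1.$$

We consider three cases, using the subadditivity of $\|\cdot\|^{1/2}$ in the first two.

(a) *Suppose that $x\ne0$ and $\|X\vartheta\|\le\eta\|x\|$ for all $\vartheta\in\mathcal C_s$.* By (5),

$$X\phi_k=\Big(I+\frac{a\hat a_s^\tau}{b\hat b_s}\Big)\psi_k-\frac{ay^*}{b\hat b_s}.$$

The matrix is within $O(\eta)$ of $I+\hat a_0\hat a_0^\tau/\hat b_0^2$, so it and its inverse are bounded. Hence, with conditional probability at least $c\eta^p$, we have $\big\|X\phi_k-x/\|x\|\big\|\le\eta$ and $\|\phi_k\|\le C$.

On this event, try $\mu=\lambda_0\|x\|$. For every $\vartheta\in\mathcal C_s$, we have $\phi_k^\tau(\vartheta-\theta_k)=O(\eta)$ and $\|\Xi\|\le C\|x\|(1+|Z|)$. By (16),

$$X_\vartheta\theta_k=x+O(\eta\|x\|),\qquad X_\vartheta(\theta_k+\Xi)=(1+\lambda_0Z)x+O\big(\eta\|x\|(1+|Z|)\big).$$

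For large $A$ and small $\eta$, it follows that

$$D_k\ge\big[A(1-\gamma-C\sqrt\eta)-C\big]\|x\|^{1/2}\ge\|x\|^{1/2}.$$

Thus $\|x\|^2\le K\,\mathbb E[\iota_kD_k\mid\mathcal G_s]$.

(b) *Suppose that $y^*\ne0$ and $|\vartheta_b-b|\le\eta|\tilde b|$ for all $\vartheta\in\mathcal C_s$.* The radial vector $\phi^\circ=y^*\theta_s/\|\theta_s\|^2$ satisfies (5). With conditional probability at least $c(\eta|y^*|)^p$, we have $\|\psi_k-\phi_a^\circ\|\le\eta|y^*|$. Then (5) gives $\|\phi_k-\phi^\circ\|\le C\eta|y^*|$. Since $X_\vartheta\theta_s=O(\eta)$, this implies

$$0<\|\phi_k\|\le C|u_k|\le C,\qquad\|X_\vartheta\phi_k\|\le C\eta|u_k|.$$

On this event, try $\mu=\lambda_0|\tilde b|/|u_k|$. For every $\vartheta\in\mathcal C_s$, we have $\hat b_k-\vartheta_b=\tilde b+O(\eta|\tilde b|)$ and

$$\hat b_k+\Xi_b-\vartheta_b=(1\pm\lambda_0Z)\tilde b+O(\eta|\tilde b|).$$

Also $\|X_\vartheta\Xi\|\le C\eta|\tilde b|(1+|Z|)$ and $\|\Xi\|\le C|\tilde b|(1+|Z|)$. For $\eta$ small in terms of $A$, it follows that

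$$D_k\ge(1-\gamma-CA\sqrt\eta)|\tilde b|^{1/2}\ge c|\tilde b|^{1/2}.$$

Thus $\tilde b^2|y^*|^p\le K\,\mathbb E[\iota_kD_k\mid\mathcal G_s]$. Since $|y^*|^2\le\nu/n+\nu|y^*|^p$, this bounds the second term in (19).

(c) *Suppose that some $\vartheta\in\mathcal C_s$ violates the inequality in (a) or (b).* On $F_s$, (5) and (7) give

$$\phi_k^\tau(\vartheta-\theta^*)=\Big(X\vartheta-\frac{\vartheta_b-b}{\hat b_s}x\Big)^\tau\psi_k+\frac{\vartheta_b-b}{\hat b_s}y^*=:q^\tau\psi_k+q_0.$$

The density bound on the unit ball implies $\mathbb E[\omega_k\mid\mathcal G_s]\ge c(\|q\|^2+q_0^2)$. If $\|X\vartheta\|>\eta\|x\|$, then $\|q\|\ge(\eta-C\varrho)\|x\|\ge\eta\|x\|/2$. If $|\vartheta_b-b|>\eta|\tilde b|$, then $|q_0|\ge c\eta|\tilde by^*|$.

The first term in (19) is zero or is bounded by (a) or (c). The second is zero or is bounded by (b) or (c). This proves (19).

*Step 5: summation.* If $\omega_k\ne0$, then $\|\phi_k\|\le C$ and $\theta^*\in\mathcal C_{k-p}$. By (18),

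$$\omega_k\le K\log n\cdot\phi_k^\tau\Gamma_{k-p}^{-1}\phi_k.$$

Split these indices into residue classes modulo $p+1$. The matrix $\Gamma_{k-p}$ includes every earlier regressor in the class of $k$. Applying (F2) to each class gives $\sum_k\omega_k\le K\log^2n$. With $\Lambda=\nu+\log^2n$, (17) and (19) now yield

$$\mathbb E\sum_{s\text{ regular}}\big(\|x_s\|^2+(\tilde b_sy^*_{s+p+1})^2\big)\le K\Lambda.\tag{20}$$

Let $U=\mathbb E\sum_{k<T}\|x_k\|^2\|\psi_k\|^2$, which is finite by (18). The expected number of irregular $s<T$ is at most $U$. Since $\|x_s\|$ and $|\tilde b_s|$ are $O(\eta)$ for $s<T$, (20) gives

$$\mathbb E\sum_{s<T}\big(\|x_s\|^2+(\tilde b_sy^*_{s+p+1})^2\big)\le K\Lambda+C\eta^2U.\tag{21}$$

For $k=s+p<T$, (14) and (18) imply

$$\|x_k\|^2\|\psi_k\|^2\le C\|x_s\|^2(1+\|W_k\|^2)+C\eta^2\|x_s\|^2\|\psi_s\|^2+K\log n\,\|\theta_k-\theta_s\|^2.$$

Sum this inequality, enlarging the range to $s<T$ in the first two terms on the right. The vector $W_k$ is independent of $\mathcal G_s$, and (17) gives $\mathbb E\sum_{p\le k<T}\|\theta_k-\theta_{k-p}\|^2\le K$. The indices $k<p$ contribute at most $C$. Thus (21) yields $U\le K\Lambda+C\eta^2U$, and so $U\le K\Lambda$ for small $\eta$.

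Finally, (8) gives, for $k=s+p<T$,

$$e_k^2\le C\big(\|x_k\|^2\|\psi_k\|^2+(\tilde b_sy_{k+1}^*)^2+\|\theta_k-\theta_s\|^2\big).$$

Hence $\mathbb ER_T\le K\Lambda$. Markov's inequality and (18) complete the proof. ∎

Theorems 2 and 3 together determine the local minimax regret. Let $\mathcal R_n$ be the infimum of the numbers $R$ for which some rule, not using $\theta^*$, guarantees $P(R_n\le R)\ge1-\delta$ for all $\|\theta^*-\theta_0\|\le\varrho$ and all references bounded by one.

**Corollary 1.** Under Assumptions 1–3, fix $\delta\in(0,1/2)$ and a sufficiently small $\varrho>0$. As $n\to\infty$,

$$\mathcal R_n=O(\log^2n)\quad(p\le2),\qquad\mathcal R_n=\Theta(n^{1/3})\quad(p=3),\qquad\mathcal R_n=\Theta(n^{1/2})\quad(p\ge4).$$

**Proof.** Theorem 3 gives the upper bounds. For the lower bounds, apply Theorem 2 to $\theta^*=(1-t)\theta_0$ with a small fixed $t>0$. ∎

**Remark 4.** The polynomial rates are caused by the direction of the update (3). If $\theta_k$ may instead be any point of $\mathcal C_k$, then (15), (F1) and (F2) give regret $O(\log^3n)$ with probability at least $1-\delta$, uniformly over the same class and for every $p$.

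**Remark 5.** The set point in Theorem 2 depends on $n$. The theorem therefore limits guarantees that are uniform over bounded references. It does not exclude a faster asymptotic rate for each fixed reference, with a constant depending on that reference. Also, the step-sizes in Theorem 1(ii) and in Theorem 3 for $p\le3$ use an auxiliary LS estimate. They show what a scalar gain can achieve, but they lose the low computational cost of SG.

## 4. Comparison with the Accelerated SG Algorithm

We now show that the gain (1) does not itself attain the low-order rates of Theorem 3. Take $0<\mu<2$, which absorbs the factor two in the gradient of the squared loss, and $\beta_3>1$. Let either $\beta_1=1/2$ and $\beta_2>1/2$, or $1/2<\beta_1<1$ and $\beta_2=0$.

**Proposition 1.** Let Assumptions 1 and 3 hold with $p\ge2$ and $\|\theta^*\|<\|\theta_0\|$. For each $\delta\in(0,1)$, there is $c>0$ such that, for every large $n$, some reference (6) makes the step-size (1) satisfy

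$$P\big(R_n\ge c\,n^{\beta_1}\log^{\beta_2}n\big)\ge1-\delta.$$

**Proof.** All constants below are independent of the reference. Comparison with $\int_{\beta_3}^\infty t^{-2\beta_1}\log^{-2\beta_2}t\,dt$ gives $\sum_k\mu_k^2\|\phi_k\|^2\le C$. By (4), $\mathbb E\sum_k\mu_ke_k^2\le C$.

We have $r_k\ge\sum_{t=1}^ky_t^2$ and $\mathbb E[\exp(-y_{t+1}^2)\mid\mathcal F_t]\le3^{-1/2}$. Hence $P(r_k\le k/2)\le\exp(-ck)$. Since $\mu_k\le C$, it follows that

$$\mathbb E\sum_{k<n}(\mu_k+\mu_k^2)\le CH_n,\qquad H_n=n^{1-\beta_1}\log^{-\beta_2}n.$$

The Cauchy–Schwarz and Doob inequalities then give

$$\mathbb E\max_{m\le n}\Big|\sum_{p\le k<m}\mu_k(e_k+w_{k+1})\Big|\le C\sqrt{H_n}.$$

By (3), (5) and (6),

$$\|\theta_m\|^2\ge\|\theta_0\|^2+2\epsilon\sum_{p\le k<m}\mu_k(e_k+w_{k+1}).$$

Take $\epsilon=\eta H_n^{-1/2}$ with $\eta$ small. By Markov's inequality, with probability at least $1-\delta/2$ we have $\|\theta_m\|\ge(\|\theta_0\|+\|\theta^*\|)/2$ for all $m\le n$. Lemma 2 gives $R_n\ge cn\epsilon^2$ with probability at least $1-\delta$ for large $n$, as required. ∎

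For the local worst-case problem of Corollary 1, the best tuning of (1) covered by Proposition 1 compares with the best step-size as follows.

| Output lags | Gain (1) with $\beta_1=1/2$ | Best step-size |
|---|---|---|
| $p=2$ | $\Omega(\sqrt n\log^{\beta_2}n)$ | $O(\log^2n)$ |
| $p=3$ | $\Omega(\sqrt n\log^{\beta_2}n)$ | $\Theta(n^{1/3})$ |
| $p\ge4$ | $\Omega(\sqrt n\log^{\beta_2}n)$ | $\Theta(\sqrt n)$ |

## 5. Conclusion

For linear Gaussian prediction with bounded feedback regressors in dimension at least two, step-size design can reach $o(\sqrt n)$ almost surely and no faster rate. For certainty equivalence tracking with one input term, the local minimax regret over all scalar gains is polylogarithmic for one or two output lags, of order $n^{1/3}$ for three, and of order $n^{1/2}$ for four or more. It remains open to find the corresponding thresholds when the regressor contains past inputs, and to attain the low-order rates from arbitrary initial estimates.

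## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Becker, A.H., Kumar, P.R., and Wei, C.Z. (1985). Adaptive control with the stochastic approximation algorithm: Geometry and convergence. *IEEE Transactions on Automatic Control*, 30(4), 330–338.

Georgiou, N., Menshikov, M.V., Mijatović, A., and Wade, A.R. (2016). Anomalous recurrence properties of many-dimensional zero-drift random walks. *Advances in Applied Probability*, 48(A), 99–118.

Goodwin, G.C., Ramadge, P.J., and Caines, P.E. (1981). Discrete time stochastic adaptive control. *SIAM Journal on Control and Optimization*, 19(6), 829–853.

Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. *Automatica*, 31(3), 435–450.

Kumar, P.R. and Praly, L. (1987). Self-tuning trackers. *SIAM Journal on Control and Optimization*, 25(4), 1053–1071.

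Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1, 314–330.

Li, H. (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.

Liu, Y., Zheng, X., Liu, Z., and Guo, L. (2026). Gradient-based adaptive prediction and control for nonlinear dynamical systems. arXiv:2602.11899.

Liu, Zhaobo (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Polyak, B.T. (1969). Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3), 14–29.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Streeter, M. and McMahan, H.B. (2010). Less regret via online conditioning. arXiv:1002.4862.
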